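\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{cond}{Condition}
\newtheorem{remark}{Remark}
\newtheorem{ex}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dp}{\mathbb{D}^+}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sgn}{sgn}

\title{The Worst-Case Conservatism of the Circle Criterion\\ Is Linear in the Order of the Plant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to absolute constants, how conservative the circle criterion can be. If a plant of order $n$ is stable in feedback with every memoryless time-varying gain in $[-1,1]$, then the criterion certifies the sector $[-c/n,c/n]$. For some such plants it certifies no sector larger than $[-C/n,C/n]$. Both statements hold in continuous and in discrete time. For networks with $m$ scalar nonlinearities, the worst ratio of the absolute stability margin to the complex stability radius has order exactly $nm$. The same is true with the margin given by frequency-wise diagonal multipliers in place of that radius. The proofs use steady-state oscillations and, for several nonlinearities, establish a quantitative converse to the diagonal-multiplier condition for well-posedness of equilibrium networks. The extremal systems are explicit.
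\end{abstract}

\section{Introduction}

The circle criterion \citep{sandberg,zames} is the standard test for stability of a linear plant in feedback with a sector-bounded, possibly time-varying, nonlinearity. Applied to differences of trajectories it certifies contraction, and in that form it underlies model classes such as recurrent equilibrium networks \citep{ren}. The test is sufficient but not necessary. Megretski \citep{megretski} asked how conservative it is: can the true sector of stability exceed the certified one by more than a universal factor? Rump \citep{rump01} solved a matrix version of the question, which concerns oscillations of one fixed period. To our knowledge the size of the gap for absolute stability itself has remained unknown, as has the existence of any bound in terms of the order of the plant.

A related condition appears in the work of Revay, Wang and Manchester \citep{lben} on equilibrium networks $z=\sigma(Wz+b)$. They regard such a network as an algebraic feedback loop, and show that one positive diagonal multiplier makes it well-posed for all slope-restricted activations. The circle criterion asks for this multiplier with a frequency response in the role of the weights. Our bound for several nonlinearities includes a converse: absolute stability forces the equilibrium networks that describe steady-state oscillations to be well-posed, and a strong enough form of well-posedness produces a multiplier.

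The main result is that the worst-case loss of the circle criterion, over plants of order $n$, is $\Theta(n)$. In continuous time, for instance, absolute stability in the sector $[-1,1]$ implies
\[
\|G\|_\infty<21n+25,
\]
and the right-hand side cannot be replaced by anything that grows more slowly than $n/(2\pi)$. For $m$ nonlinearities we obtain the order $\Theta(nm)$ when the multiplier may depend on frequency. The extra factor $m$ is attained by placing an equilibrium layer inside the loop.

\section{Related work}

\paragraph{Conservatism of the Circle Criterion.}
The matrix problem in \citep{megretski} asks whether every real circulant matrix $H$ of sufficiently large spectral norm admits a vector $w\ne0$ with $|Hw|\ge|w|$ entrywise. Rump \citep{rump01} showed that no universal threshold exists, and bounded the threshold in terms of the size of $H$. This is the closest earlier result. The size of a circulant is the period of an oscillation. Excluding one period does not make a plant absolutely stable, and a plant of fixed order can oscillate with arbitrarily long period. Our examples are stable for all time-varying gains, and our upper bound does not involve a period. The cotangent in our lower bounds is the one that occurs in the spectrum of the skew-symmetric sign matrix, a basic example in Rump's theory of the sign-real spectral radius \citep{rump97}.

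\paragraph{Stability Radii and Diagonal Multipliers.}
The real, complex and time-varying stability radii are compared by Hinrichsen and Pritchard \citep{hp}. The ratio of the real radius for \emph{constant} gains to the complex radius is unbounded already for second-order oscillators. Thus time variation is essential to our upper bounds. Diagonal multipliers are exact for uncertainties that have memory as well as time variation \citep{mt,shamma}, but their gap is unbounded for constant complex gains \citep{treil}; see also \citep{ball}. Our gains are real, memoryless and time-varying, as the increments of activation functions are. We use three classical tools: the harmonic-function proof of Kolmogorov's weak-type inequality \citep{koosis}, Gaussian rounding of semidefinite programs \citep{luo}, and the Fej\'er--Korovkin kernel \citep{korovkin}. Damped nonnegative trigonometric polynomials have been used to approximate a delay in \citep{horvath}.

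\section{Problem Formulation and Preliminaries}

\subsection{Problem statement}

We consider the Lur'e system
\begin{equation}\label{eq:sys}
\partial x=Ax+Bw,\qquad v=Cx+Dw,\qquad |w_i(t)|\le\rho\,|v_i(t)|\quad(i=1,\dots,m),
\end{equation}
with real matrices, $x(t)\in\R^n$, $v(t),w(t)\in\R^m$ and $n,m\ge1$. In continuous time $\partial x=\dot x$, with $x$ locally absolutely continuous and $w$ measurable. In discrete time $\partial x(t)=x(t+1)$. The constraint says that $w(t)=\Delta(t)v(t)$, where $\Delta(t)$ is real and diagonal with $\|\Delta(t)\|\le\rho$. The system is \emph{absolutely stable in the sector $\rho$} if it has the following two properties.
\begin{itemize}
\item \textbf{Well-posedness:} $I-D\Delta$ is invertible for every real diagonal $\Delta$ with $\|\Delta\|\le\rho$.
\item \textbf{Convergence:} every solution satisfies $x(t)\to0$.
\end{itemize}
Together these imply $v(t)\to0$. All the systems we construct converge exponentially, uniformly over the gains.

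The margin $\rho_{\rm abs}$ is the supremum of the $\rho$ for which the system is absolutely stable. The problem is to compare it with the margin certified by the circle criterion. Other bounded sectors reduce to symmetric ones by absorbing their midpoints into the plant.

\subsection{Preliminaries}

\paragraph{Frequency response.}
Let $G(s)=D+C(sI-A)^{-1}B$. Let $\U$ be $\{\re s\ge0\}\cup\{\infty\}$ in continuous time and $\{|s|\ge1\}\cup\{\infty\}$ in discrete time, with boundary $\partial\U$ on the Riemann sphere. A matrix is stable if it has no eigenvalue in $\U$. We write $G[\omega]$ for $G(j\omega)$ or $G(e^{j\omega})$, respectively.

A constant gain $\Delta$ gives the state matrix $A_\Delta=A+B\Delta(I-D\Delta)^{-1}C$, and
\[
\det(sI-A_\Delta)\det(I-D\Delta)=\det(sI-A)\det(I-G(s)\Delta).
\]
Absolute stability in the sector $\rho$ therefore implies that $A$ is stable and that
\begin{equation}\label{eq:frozen}
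\det(I-G(s)\Delta)\ne0\quad\text{for all }s\in\U\text{ and all real diagonal }\Delta\text{ with }\|\Delta\|\le\rho .
\end{equation}

\paragraph{Equilibrium networks.}
Let $\Dp$ be the set of positive diagonal matrices. The well-posedness condition of \citep{lben}, for activations $\sigma$ with slopes in $[0,1]$, is that $2\Lambda-\Lambda W-W^*\Lambda\succ0$ for some $\Lambda\in\Dp$. Put $\phi(v)=\rho(2\sigma(v)-v)$, which has slopes in $[-\rho,\rho]$. If $I+\rho M$ is invertible, the loop $v=M\phi(v)$ has weight matrix $W=2\rho(I+\rho M)^{-1}M$, and
\[
(I+\rho M)^*(2\Lambda-\Lambda W-W^*\Lambda)(I+\rho M)=2(\Lambda-\rho^2M^*\Lambda M).
\]
We use the condition in the form $\Lambda-\rho^2M^*\Lambda M\succ0$, and allow $M$ to be complex.

\section{Main Results}

Replacing $(B,D)$ by $(\rho B,\rho D)$ normalizes the sector, so we work under the following hypothesis.

\begin{ass}\label{ass}
System \eqref{eq:sys} is absolutely stable in the sector $1$.
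\end{ass}

\begin{remark}\label{rem:contraction}
For a well-posed loop, Assumption~\ref{ass} says exactly that the network
\[
\partial x=Ax+B|v|,\qquad v=Cx+D|v|+u(t)
\]
forgets its initial state for every locally bounded measurable input $u$. Here $|v|=2\,\mathrm{ReLU}(v)-v$ acts entrywise. Indeed, differences of trajectories solve \eqref{eq:sys}. Conversely, let $(x,w,v)$ solve \eqref{eq:sys} with $\rho=1$, and put $a_i=(\sgn(v_i)w_i-v_i)/2$, so that $|a+v|-|a|=w$. Let $\partial\bar x=A\bar x+B|a|$ and $u=a-C\bar x-D|a|$. Then $\bar x$ and $\bar x+x$ are two trajectories of the network with the same input.
\end{remark}

We compare Assumption~\ref{ass} with two multiplier conditions. In both, $A$ is assumed stable.

\begin{cond}[circle criterion]\label{cond:cc}
There is a $\Lambda\in\Dp$ such that, for all $s\in\partial\U$,
\begin{equation}\label{eq:mult}
\Lambda-\rho^2G(s)^*\Lambda G(s)\succ0 .
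\end{equation}
\end{cond}

\begin{cond}[frequency-wise multipliers]\label{cond:fw}
For each $s\in\partial\U$ there is a $\Lambda\in\Dp$ satisfying \eqref{eq:mult}.
\end{cond}

Condition~\ref{cond:cc} implies Condition~\ref{cond:fw}, and it implies absolute stability in the sector $\rho$. For $m=1$ both conditions read $\rho\|G\|_\infty<1$. Define
\[
\kappa_n=\begin{cases}21n+25&\text{in continuous time,}\\ 3000\,n&\text{in discrete time,}\end{cases}
\qquad
\psi_n=\begin{cases}\pi/\lfloor (n+3)/2\rfloor&\text{in continuous time,}\\ \pi/(4n-2)&\text{in discrete time.}\end{cases}
\]
We have not tried to optimize $\kappa_n$.

\begin{thm}\label{thm:siso}
If $m=1$ and Assumption~\ref{ass} holds, then $\|G\|_\infty<\kappa_n$. That is, the circle criterion certifies the sector $\rho=1/\kappa_n$.
\end{thm}

\begin{thm}\label{thm:mimo}
If Assumption~\ref{ass} holds, then Condition~\ref{cond:fw} holds with $\rho=1/(16m\kappa_n)$.
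\end{thm}

\begin{thm}\label{thm:lower}
Let $n\ge3$, $m\ge1$ and $0<K<\cot(\psi_n/\lceil m/2\rceil)$. There is a system with $n$ states and $m$ channels that satisfies Assumption~\ref{ass}, and for which $G(s)$ has an eigenvalue of modulus greater than $K$ at some $s\in\partial\U$. In particular, Conditions~\ref{cond:cc} and~\ref{cond:fw} both fail for $\rho\ge1/K$. If $m=1$, the plant is strictly proper.
\end{thm}

Let $\rho_{\rm cc}$ and $\rho_{\rm fw}$ be the suprema of the $\rho$ allowed by Conditions~\ref{cond:cc} and~\ref{cond:fw}. The complex stability radius $\rho_\C$ is the infimum of $\|Z\|$ over complex diagonal $Z$ for which $I-G(s)Z$ is singular at some $s\in\partial\U$.

\begin{cor}\label{cor}
Fix $n\ge3$ and $m\ge1$, and take suprema over systems with stable $A$ and $\rho_\C<\infty$. Then
\[
\frac{nm}{25}\le\sup\frac{\rho_{\rm abs}}{\rho_\C}\le\sup\frac{\rho_{\rm abs}}{\rho_{\rm fw}}\le16m\kappa_n .
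\]
For $m=1$ we have $\cot\psi_n\le\sup\rho_{\rm abs}/\rho_{\rm cc}\le\kappa_n$.
\end{cor}

\begin{proof}
Inequality \eqref{eq:mult} means $\rho\|\Lambda^{1/2}G(s)\Lambda^{-1/2}\|<1$, and $\Lambda$ commutes with $Z$. Hence $\rho_{\rm fw}\le\rho_\C$. The upper bounds follow from Theorems~\ref{thm:siso} and~\ref{thm:mimo} by scaling. The lower bounds follow from Theorem~\ref{thm:lower}, because $\psi_n\le\min(\pi/3,2\pi/n)$ and $x\cot x\ge0.6$ on $(0,\pi/3]$.
\end{proof}

\begin{remark}
For a strictly proper single loop, Condition~\ref{cond:cc} is equivalent to the existence of a common quadratic Lyapunov function, by the S-lemma and the KYP lemma. In view of Remark~\ref{rem:contraction}, the worst-case price of insisting on a constant contraction metric is thus a factor $\Theta(n)$ in the range of slopes.
\end{remark}

\begin{ex}
A simple system with a large gap is
\[
y(t)=-r\left(\frac{1+\delta(t)}2\,y(t-n+1)+\frac{1-\delta(t)}2\,y(t-n)\right),\qquad|\delta(t)|\le1,
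\]
with $n\ge2$ and $0<r<1$. Each value is $-r$ times an average of earlier values, so Assumption~\ref{ass} holds. The plant seen by $\delta$ is $G(z)=r(1-z)/(2z^n+r(1+z))$. With $\alpha=\pi/(2n-1)$,
\[
G(e^{2j\alpha})=\frac{jr\sin\alpha}{1-r\cos\alpha}.
\]
As $r\to1$ the modulus tends to $\cot(\alpha/2)\sim4n/\pi$. For $n=10$ and $r=0.999$ it already exceeds $11$.
\end{ex}

Theorems~\ref{thm:siso} and~\ref{thm:mimo} are proved in the next two subsections, and Theorem~\ref{thm:lower} in Section~\ref{sec:extremal}.

\subsection{Oscillations with Two Harmonics}

A large value of $|G[\omega]|$ does not immediately give an oscillation of \eqref{eq:sys}. The input must vanish whenever the output does, and two sinusoids that are out of phase have different zeros. One additional odd harmonic can align the zeros.

\begin{prop}\label{prop:two}
Let $m=1$ and let Assumption~\ref{ass} hold. For every real $\omega$ and every odd $k\ge1$,
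\begin{equation}\label{eq:two}
1+|G[\omega]|\le k\,\bigl(1+|G[k\omega]|\bigr).
\end{equation}
\end{prop}

\begin{proof}
Write $G_1=G[\omega]$ and $G_k=G[k\omega]$, and suppose that \eqref{eq:two} fails. Then $k\ge3$ and
\begin{equation}\label{eq:far}
|G_1-G_k|>(k-1)(1+|G_k|).
\end{equation}
Choose $a\in\C$ with $|a|=1$ and $a(G_1-G_k)=-j|G_1-G_k|$, and put $h(t)=a(e^{j\omega t}-e^{jk\omega t})$. Since $(k-1)/2$ is an integer,
\[
|h(t)|=2\left|\sin\tfrac{k-1}2\omega t\right|\le(k-1)|\sin\omega t|.
\]
The steady-state response of the plant to $w=\re h$ is
\[
v(t)=\re\bigl(aG_1e^{j\omega t}-aG_ke^{jk\omega t}\bigr)=|G_1-G_k|\sin\omega t+\re\bigl(G_kh(t)\bigr).
\]
By \eqref{eq:far}, $|v(t)|\ge(k-1)|\sin\omega t|\ge|w(t)|$. So this is a solution of \eqref{eq:sys} with $\rho=1$. Since $G_1\ne G_k$, we have $\omega\ne0$ in continuous time and $\omega\notin\pi\mathbb Z$ in discrete time. Hence $v$ does not tend to zero, a contradiction.
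\end{proof}

A high peak must therefore be accompanied by large gains at many of its harmonics. The order of the plant limits how many.

\begin{prop}\label{prop:quiet}
Let $m=1$ and let Assumption~\ref{ass} hold.
\begin{enumerate}
\item[(a)] In continuous time, for every $\omega\neq0$ there is an odd $k$ with $1\le k\le4n+5$ and $|G[k\omega]|\le\sqrt{17}$.
\item[(b)] In discrete time, for every $\omega\notin\pi\mathbb Q$ there is an odd $k$ with $1\le k\le32n$ and $|G[k\omega]|\le91$.
\end{enumerate}
\end{prop}

Appendix~\ref{app:quiet} gives the proof. Combining the two propositions yields
\[
|G[\omega]|\le(4n+5)(1+\sqrt{17})-1\qquad\text{or}\qquad|G[\omega]|\le2944n-1,
\]
respectively, on a dense subset of $\partial\U$. These numbers are smaller than $\kappa_n$, and $G$ is continuous on $\partial\U$. This proves Theorem~\ref{thm:siso}.

\subsection{Equilibrium Network Perspective}

At a fixed $s\in\partial\U$, consider the linear equilibrium network $v=G(s)Zv+b$ with complex slopes $Z=\diag(z)$. By \eqref{eq:frozen} it is well-posed for real slopes in $[-1,1]$. Applying Theorem~\ref{thm:siso} to one channel at a time extends this to an $\ell^1$ ball of complex slopes.

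\begin{prop}\label{prop:l1}
Let Assumption~\ref{ass} hold and let $s\in\partial\U$. Then $I-G(s)\diag(z)$ is invertible for all $z\in\C^m$ with $\|z\|_1\le1/(8\kappa_n)$.
\end{prop}

The next statement is a converse to the well-posedness theorem of \citep{lben}.

\begin{prop}\label{prop:converse}
Let $M\in\C^{m\times m}$ and $\eta>0$. Suppose that $I-M\diag(z)$ is invertible for all $z\in\C^m$ with $\|z\|_1\le\eta$. Then, with $\rho=\eta/(2m)$, there is a $\Lambda\in\Dp$ such that $\Lambda-\rho^2M^*\Lambda M\succ0$.
\end{prop}

The proofs are in Appendices~\ref{app:l1} and~\ref{app:converse}. Taking $M=G(s)$ and $\eta=1/(8\kappa_n)$ proves Theorem~\ref{thm:mimo}.

\begin{remark}\label{rem:sym}
Suppose that $G$ commutes with a transitive group of permutation matrices, as it does for a network with one feature channel and periodic convolutions. Averaging \eqref{eq:mult} over the group replaces $\Lambda$ by a multiple of $I$. In this case Theorem~\ref{thm:mimo} gives Condition~\ref{cond:cc} itself.
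\end{remark}

\begin{remark}
A multiplier for a static network need not survive the addition of a phase lag. The matrix $W=\left[\begin{smallmatrix}0&a\\-a&0\end{smallmatrix}\right]$ satisfies $2I-W-W^T\succ0$. Yet $W/(1+j)$ has an eigenvalue with real part $a/2$, so it admits no multiplier when $a\ge2$. Lemma~1 of the October 2020 version of \citep{lben} therefore needs an additional hypothesis, and we do not use it. The corresponding obstruction to constant contraction metrics was noted in \citep{kozachkov}.
\end{remark}

\section{Extremal Systems}\label{sec:extremal}

Our examples consist of a filter and an equilibrium layer. Fix an integer $l\ge1$ and $0<r<1$. The filter is
\begin{equation}\label{eq:filter}
\partial x=A_fx+b_fy_l,\qquad y_0=c_0^Tx,\qquad y_{2l}=c_1^Tx,
\end{equation}
with $A_f$ stable. Its transfer functions are $F_i(s)=c_i^T(sI-A_f)^{-1}b_f$, with impulse responses $f_i$, for $i=0,1$. The layer is
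\begin{equation}\label{eq:layer}
y_i=\tfrac12(y_{i-1}+y_{i+1})+w_i,\qquad v_i=\tfrac r2(y_{i+1}-y_{i-1}),\qquad i=1,\dots,2l-1.
\end{equation}
The first set of equations in \eqref{eq:layer} is a discrete Dirichlet problem. It determines $y_1,\dots,y_{2l-1}$ linearly from $y_0$, $y_{2l}$ and $w$. So \eqref{eq:filter}--\eqref{eq:layer} has the form \eqref{eq:sys} with $2l-1$ channels, and $D=0$ when $l=1$.

\begin{prop}\label{prop:layer}
Suppose that $f_0$ and $f_1$ have $L^1$ norm (in discrete time, $\ell^1$ norm) less than $1$. Then \eqref{eq:filter}--\eqref{eq:layer} satisfies Assumption~\ref{ass}, with uniform exponential convergence. Moreover, if $s\in\partial\U$ is finite and $\zeta\in\C$ satisfies
\begin{equation}\label{eq:zeta}
\zeta^l=\frac{F_1(s)-1}{1-F_0(s)}\ne1,
\end{equation}
then $r(1+\zeta)/(1-\zeta)$ is an eigenvalue of $G(s)$.
\end{prop}

The proof is given in Appendix~\ref{app:layer}. To prove Theorem~\ref{thm:lower}, put $l=\lceil m/2\rceil$ and $\psi=\psi_n$. Below we give a point $s\in\partial\U$ and filters with at most $n$ states, satisfying the hypothesis of Proposition~\ref{prop:layer}, such that as $r\to1$
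\begin{equation}\label{eq:limit}
1-F_0(s)\to j\gamma e^{-j\psi},\qquad F_1(s)-1\to j\gamma e^{j\psi}
\end{equation}
for some $\gamma>0$. The ratio in \eqref{eq:zeta} then tends to $e^{2j\psi}\ne1$. We may therefore choose $\zeta\to e^{2j\psi/l}$, and the modulus of the eigenvalue tends to $\cot(\psi/l)$. Adding a disconnected stable state and a disconnected channel, where necessary, gives exactly $n$ states and $m$ channels.

\subsection{Discrete Time}

Use a delay line with $n$ states, and let $F_0(s)=-rs^{-n}$ and $F_1(s)=-rs^{-(n-1)}$. Both impulse responses have norm $r$. Take $s=e^{4j\psi}$. Since $4n\psi=\pi+2\psi$, we have $F_0(s)=re^{-2j\psi}$ and $F_1(s)=re^{2j\psi}$. Thus \eqref{eq:limit} holds with $\gamma=2\sin\psi$.

\subsection{Continuous Time}

Let $N=\lfloor(n-1)/2\rfloor$, so that $\psi=\pi/(N+2)$. Let $(a_0,\dots,a_N)$ be the unit vector with $a_k$ proportional to $\sin((k+1)\psi)$, and set $a_{-1}=a_{N+1}=0$. From $a_{k-1}+a_{k+1}=2a_k\cos\psi$ we obtain $\sum_ka_ka_{k+1}=\cos\psi$. Hence the Fej\'er--Korovkin kernel
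\[
\Phi(t)=\Bigl|\sum_{k=0}^Na_ke^{jkt}\Bigr|^2\ge0
\]
has mean $1$ and first Fourier coefficient $\cos\psi$. Put $\epsilon=1-r$ and
\[
f_0(t)=\nu_0\,\epsilon e^{-\epsilon t}\Phi(t-\psi),\qquad f_1(t)=\nu_1\,\epsilon e^{-\epsilon t}\Phi(t+\psi),\qquad t\ge0,
\]
where $\nu_0,\nu_1>0$ make both integrals equal to $r$. These are real combinations of the functions $e^{(-\epsilon+jk)t}$ with $|k|\le N$. They are therefore two outputs of one real stable filter with $2N+1\le n$ states.

For an integer $k$, the integral $\int_0^\infty\epsilon e^{-\epsilon t}e^{jkt}dt=\epsilon/(\epsilon-jk)$ equals $1$ if $k=0$, and otherwise tends to $0$ with $\epsilon$. It follows that $\nu_0,\nu_1\to1$ and
\[
F_0(j)\to e^{-j\psi}\cos\psi,\qquad F_1(j)\to e^{j\psi}\cos\psi .
\]
Thus \eqref{eq:limit} holds at $s=j$ with $\gamma=\sin\psi$. This completes the proof of Theorem~\ref{thm:lower}.

\section{Conclusions}

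For a single loop of order $n$, the circle criterion always recovers a fraction of order $1/n$ of the true sector of absolute stability, and for some plants it recovers no more. With $m$ nonlinearities, the corresponding worst-case factor for the complex stability radius and for frequency-wise diagonal multipliers has order $nm$. Two questions are not settled here. One is the best constant in Theorem~\ref{thm:siso}. The other concerns a \emph{constant} multiplier when $m\ge2$. The lower bound of order $nm$ applies to it, but we have proved the upper bound $O(nm)$ only under the symmetry of Remark~\ref{rem:sym}.

\appendix

\section{Proof of Proposition~\ref{prop:quiet}}\label{app:quiet}

By \eqref{eq:frozen}, $G$ maps $\U$ into the slit plane
\[
\Omega=\C\setminus\bigl((-\infty,-1]\cup[1,\infty)\bigr).
\]
This limits the size of the set of frequencies at which $|G|$ is large. For $\tau>0$, let $P_\tau$ be the probability measure on $\R$ with density $\tau/(\pi(\tau^2+\xi^2))$.

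\begin{lem}\label{lem:weak}
Let $g:\{\re s\ge0\}\to\Omega$ be bounded, continuous, and analytic in the interior. Let $f=\sqrt{1-g^2}$, with the principal branch. Then $\re f>0$, and for all $\tau,\lambda>0$,
\[
P_\tau\{\xi:|g(j\xi)|^2\ge1+\lambda^2\}\le\re\frac{2f(\tau)}{f(\tau)+\lambda}\le\frac{2|f(\tau)|}{\lambda}.
\]
\end{lem}

\begin{proof}
The function $1-g^2$ avoids $(-\infty,0]$, so $f$ is continuous, analytic in the interior, and has positive real part. The function
\[
u=\re\frac{2f}{f+\lambda}=1+\re\frac{f-\lambda}{f+\lambda}=1+\frac{|f|^2-\lambda^2}{|f+\lambda|^2}
\]
is harmonic, continuous up to the boundary, and takes values in $[0,2]$. Where $|g|^2\ge1+\lambda^2$ we have $|f|\ge\lambda$, and hence $u\ge1$. The Poisson formula $u(\tau)=\int u(j\xi)\,dP_\tau(\xi)$ gives the first inequality. The second follows from $|f+\lambda|\ge\lambda$.
\end{proof}

\subsection{Continuous time}

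By conjugate symmetry and a change of time scale we may take $\omega=1$. Put $T=4n+5$, and suppose that $|G(jk)|^2>17$ for $k=1,3,\dots,T$.

Write $G=p/d$, where $d(s)=\det(sI-A)$ and $\deg p\le n$. Then $|p(j\xi)|^2-17|d(j\xi)|^2$ is a nonzero polynomial in $\xi^2$ of degree at most $n$, so it has at most $n$ positive roots. If it takes a negative value in one of the intervals $(1,3),(3,5),\dots,(T-2,T)$, it has two roots there. This happens for at most $n/2$ intervals, of total length at most $n$.

The symmetric set $E=\{\xi:|G(j\xi)|^2\ge17\}$ therefore contains all of $[1,T]$ except a set of length at most $n$. The density of $P_\tau$ decreases in $|\xi|$, so with $\tau=2(n+1)$,
\[
P_\tau(E)\ge2P_\tau([n+1,T])\ge\frac2\pi\left(\arctan2-\arctan\frac12\right)=\frac2\pi\arctan\frac34>\frac25 .
\]
On the other hand, $G(\tau)$ is real and lies in $\Omega$, so $0<\sqrt{1-G(\tau)^2}\le1$. Lemma~\ref{lem:weak} with $g=G$ and $\lambda=4$ gives $P_\tau(E)\le2/5$. This contradiction proves (a).

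\subsection{Discrete time}

Here the harmonics may cluster near roots of unity, and $G$ need not be real on the rays through these points. To bound it there, we use the well-posedness of the equilibrium network that describes periodic and growing solutions.

\begin{lem}\label{lem:half}
Let $q\ge1$ be an integer and let $\theta$ be real with $|\theta|\ge1$. At least half of the $q$ solutions of $z^q=\theta$ satisfy $|G(z)|\le4$.
\end{lem}

\begin{proof}
Let $\mathcal V$ be the space of real sequences with $w(t+q)=\theta w(t)$, with coordinates $w(0),\dots,w(q-1)$. The eigenvalues of the forward shift $S$ on $\mathcal V$ are the solutions $z_1,\dots,z_q$ of $z^q=\theta$. Since $A$ is stable, each input $w\in\mathcal V$ has a unique state response in $\mathcal V^n$. Its output is $v=Mw$, where $M=G(S)$ is a real $q\times q$ matrix with eigenvalues $G(z_1),\dots,G(z_q)$.

Suppose that $w=\Delta Mw$ with $w\ne0$, where $\Delta$ is real and diagonal and $\|\Delta\|\le1$. Then $|w(t)|\le|v(t)|$ for all $t$, and $v$ does not tend to zero. This contradicts Assumption~\ref{ass}. By continuity from $\Delta=0$, we conclude that $\det(I-\Delta M)>0$ for every such $\Delta$.

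This determinant is affine in each diagonal entry of $\Delta$. Interpolation from the vertices of the cube gives, for $\zeta\in\C$,
\[
\det(I-\zeta M)=\sum_{\varepsilon\in\{\pm1\}^q}p_\varepsilon\prod_{i=1}^q(1+\varepsilon_i\zeta),\qquad p_\varepsilon=2^{-q}\det(I-\diag(\varepsilon)M)>0 .
\]
Setting $\zeta=0$ shows that $\sum p_\varepsilon=1$. Hence $|\det(I-\zeta M)|\le2^q$ for $|\zeta|=1$. Jensen's formula yields $\prod_i\max(1,|G(z_i)|)\le2^q$, so at most $q/2$ of the factors exceed $4$.
\end{proof}

Put $Q=16n$. By Dirichlet's approximation theorem there are coprime integers $a,q$ with $1\le q\le Q$ and
\[
\omega=\frac{\pi a}q+\beta,\qquad0<|\beta|<\frac\pi{qQ}.
\]
Replacing $\omega$ by $-\omega$ if necessary, assume that $\beta>0$. Put $J=\lfloor Q/q\rfloor$ and $\tau=2qJ\beta$. Then $Q/2<qJ\le Q$ and $\tau<2\pi/q$.

The points $\zeta_h=e^{j\pi ah/q}$, for $h=1,3,\dots,2q-1$, are the $q$ solutions of $\zeta^q=(-1)^a$. The arcs $\{\zeta_he^{j\xi}:0<\xi<\tau\}$ are therefore disjoint. Divide each arc into the $J$ open cells
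\[
2qi\beta<\xi<2q(i+1)\beta,\qquad i=0,\dots,J-1 .
\]
Cell $i$ of arc $h$ contains $e^{jk\omega}$ for $k=h+2qi$. This $k$ is odd, and $k<2qJ\le32n$. It suffices to find a cell on which $|G|<91$ throughout.

By Lemma~\ref{lem:half} with $\theta=(-1)^ae^{q\tau}$, at least $q/2$ indices $h$ satisfy $|G(\zeta_he^\tau)|\le4$. For each of them, apply Lemma~\ref{lem:weak} to $g(s)=G(\zeta_he^s)$ with $\lambda=90$. This gives
\[
P_\tau\{\xi:|G(\zeta_he^{j\xi})|\ge91\}\le\frac{2\sqrt{17}}{90}<\frac1{10}.
\]
Every subset of $(0,\tau)$ of length at least $\tau/2$ has $P_\tau$-measure at least
\[
P_\tau([\tau/2,\tau])=\frac1\pi\arctan\frac13>\frac1{10}.
\]
So more than $J/2$ cells of this arc contain a point where $|G|<91$. Over all arcs, the number of such cells exceeds $qJ/4>2n$.

After clearing denominators, $|G(e^{j\xi})|^2-91^2$ becomes a nonzero trigonometric polynomial of degree at most $n$. It has at most $2n$ zeros on the circle, so one of these cells contains none. By continuity, $|G|<91$ on that whole cell. This proves (b).

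\section{Proof of Proposition~\ref{prop:l1}}\label{app:l1}

Fix a real diagonal $\Delta$ with $\|\Delta\|\le1/2$ and a channel $i$, and let $e_i$ be the $i$th coordinate vector. Substitute
\[
w=\Delta v+\tfrac12e_i\tilde w,\qquad\tilde v=v_i
\]
in \eqref{eq:sys}. Since $I-D\Delta$ is invertible, this defines a scalar plant from $\tilde w$ to $\tilde v$ with $n$ states and transfer function
\[
\tilde G=\tfrac12e_i^T(I-G\Delta)^{-1}Ge_i .
\]
For $|\delta|\le1$ we have
\[
\det(I-D\Delta)\,\bigl(1-\delta\tilde G(\infty)\bigr)=\det\bigl(I-D(\Delta+\tfrac\delta2e_ie_i^T)\bigr)\ne0,
\]
so the scalar loop is well-posed. Each of its solutions with $|\tilde w|\le|\tilde v|$ solves \eqref{eq:sys} with $\rho=1$. It therefore satisfies Assumption~\ref{ass}, and Theorem~\ref{thm:siso} gives $|\tilde G(s)|<\kappa_n$.

Now let $\chi(z)=\det(I-G(s)\diag(z))$. By \eqref{eq:frozen}, $\chi$ has no zero in the real cube $[-\frac12,\frac12]^m$. Jacobi's formula and the bound just proved give, on that cube,
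\[
\left|\frac{\partial\chi/\partial z_i}{\chi}\right|=\bigl|e_i^T(I-G(s)\diag(z))^{-1}G(s)e_i\bigr|\le2\kappa_n .
\]
Since $\chi(0)=1$, integration along a segment shows that $|\chi(z)|\le\exp(2\kappa_n\|z\|_1)$ on the cube.

The polynomial $\chi$ is affine in each variable, say $\chi(z)=\sum_S\chi_S\prod_{i\in S}z_i$ with $S\subseteq\{1,\dots,m\}$. Put $h=1/(2\kappa_n)\le1/2$. Averaging over independent uniform signs $\varepsilon_i$ gives
\[
\chi_S=h^{-|S|}\,\E\Bigl[\chi\Bigl(h\sum_{i\in S}\varepsilon_ie_i\Bigr)\prod_{i\in S}\varepsilon_i\Bigr],
\qquad\text{so}\qquad|\chi_S|\le(2e\kappa_n)^{|S|}.
\]
For complex $z$ with $\|z\|_1\le1/(8\kappa_n)$, it follows that
\[
|\chi(z)-1|\le\prod_{i=1}^m(1+2e\kappa_n|z_i|)-1\le\exp(e/4)-1<1,
\]
because $e/4<\ln2$. Hence $\chi(z)\ne0$.

\section{Proof of Proposition~\ref{prop:converse}}\label{app:converse}

Consider the compact convex set
\[
\mathcal K=\Bigl\{\bigl(X_{ii}-\rho^2(MXM^*)_{ii}\bigr)_{i=1}^m:\ X=X^*\succeq0,\ \tr X=1\Bigr\}\subset\R^m .
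\]
Suppose that $\mathcal K$ does not meet the closed nonpositive orthant. Then some vector $\lambda\ge0$ has positive inner product with every point of $\mathcal K$. By compactness we may perturb $\lambda$ so that all its entries are positive. With $\Lambda=\diag(\lambda)$, we get $\tr\bigl(X(\Lambda-\rho^2M^*\Lambda M)\bigr)>0$ for every admissible $X$. This is the desired conclusion.

It remains to exclude a nonzero $X\succeq0$ with $X_{ii}\le\rho^2(MXM^*)_{ii}$ for all $i$. Given such an $X$, let $w$ be a circularly symmetric complex Gaussian vector with covariance $X$, and let $v=Mw$. If $\E|v_i|^2=0$, then $w_i=0$ almost surely, and we put $z_i=0$. Otherwise put $z_i=w_i/v_i$.

In the second case, Gaussian regression of $w_i$ on $v_i$ shows that $z_i$ has the law of $\alpha+\beta g_1/g_2$. Here $g_1,g_2$ are independent standard complex Gaussians, and
\[
|\alpha|^2+|\beta|^2=\frac{\E|w_i|^2}{\E|v_i|^2}\le\rho^2 .
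\]
Since $\E|g_1|=\sqrt\pi/2$ and $\E|g_2|^{-1}=\sqrt\pi$,
\[
\E|z_i|\le|\alpha|+\frac\pi2|\beta|\le\rho\sqrt{1+\pi^2/4}<2\rho .
\]
Thus $\E\|z\|_1<\eta$. Almost surely $w\ne0$ and $w=\diag(z)Mw$. Some outcome therefore has $\|z\|_1<\eta$ and
\[
\det(I-M\diag(z))=\det(I-\diag(z)M)=0,
\]
contrary to the hypothesis.

\section{Proof of Proposition~\ref{prop:layer}}\label{app:layer}

\paragraph{Well-posedness.}
If $w_i=\delta_iv_i$ with $|\delta_i|\le1$, then \eqref{eq:layer} becomes
\[
(1+r\delta_i)(y_{i+1}-y_i)=(1-r\delta_i)(y_i-y_{i-1}).
\]
Both coefficients are positive, so the sequence $y_0,\dots,y_{2l}$ is monotone. In particular,
\begin{equation}\label{eq:max}
|y_l|\le\max(|y_0|,|y_{2l}|).
\end{equation}
If $x=0$, then $y_0=y_{2l}=0$, and monotonicity forces $y=0$ and $v=0$. Hence $I-D\Delta$ has trivial kernel.

\paragraph{Convergence.}
Since $A_f$ is stable and both impulse responses have norm less than $1$, there are $\mu>0$, $r'<1$ and $c>0$ with two properties. The functions $e^{\mu t}f_i(t)$ have norm at most $r'$, and the free responses of both filter outputs are bounded by $ce^{-\mu t}\|x(0)\|$.

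For a solution of the system put $Y(T)=\sup_{0\le t\le T}e^{\mu t}|y_l(t)|$, which is finite by \eqref{eq:max}. Each of $y_0$ and $y_{2l}$ is a free response plus the convolution of $y_l$ with $f_0$ or $f_1$. So \eqref{eq:max} gives
\[
Y(T)\le c\|x(0)\|+r'Y(T).
\]
Therefore $|y_l(t)|\le c(1-r')^{-1}e^{-\mu t}\|x(0)\|$. Since $y_l$ is the only input to the stable filter \eqref{eq:filter}, the state decays exponentially, with constants independent of the gains.

\paragraph{The eigenvalue.}
Write $F_i=F_i(s)$. Since $|F_i|<1$, the number $\zeta$ in \eqref{eq:zeta} is nonzero. Define complex amplitudes
\[
x=(sI-A_f)^{-1}b_f,\qquad y_i=F_0+\beta(\zeta^i-1),\qquad\beta=\frac{1-F_0}{\zeta^l-1}\ne0 .
\]
Then $y_0=F_0$, $y_l=1$ and $y_{2l}=1+\zeta^l(1-F_0)=F_1$. So \eqref{eq:filter} holds with $\partial$ replaced by $s$. Equations \eqref{eq:layer} hold with
\[
w_i=-\tfrac12\beta\zeta^{i-1}(\zeta-1)^2\ne0,\qquad v_i=\tfrac r2\beta\zeta^{i-1}(\zeta^2-1)=r\,\frac{1+\zeta}{1-\zeta}\,w_i .
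\]
Thus $sx=Ax+Bw$ and $v=Cx+Dw$. The matrix $A$ is stable by the convergence just proved, so $v=G(s)w$. Hence $r(1+\zeta)/(1-\zeta)$ is an eigenvalue of $G(s)$.

\end{document}
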